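\documentclass[10pt]{article}
\usepackage{fullpage,booktabs,amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Nearly Optimal Gradient Compression in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Describing a unit vector in $\R^d$ with squared error $\alpha$ takes about $\frac d2\log\frac1\alpha$ bits. The compressors that come within a few bits of this limit search an exponentially large codebook. The fast compressors used in distributed learning waste $\Theta(d)$ bits, and even the best polar codes for discrete sources waste about $\sqrt d$. We introduce {\em Spin-Glass Compression}, whose encoder and decoder both run in polynomial time and which wastes only $\cO(d^{1/3+\varepsilon})$ bits, for every input and all fixed $\alpha,\varepsilon>0$. The same bound holds for unbiased compression. As a consequence, the optimal second-order rate of Gaussian lossy source coding is attainable in polynomial time. The codewords are near-maximizers of a spin glass, which we show how to find with an energy deficit of order $d^{1/3+\varepsilon}$. They have no explicit index, and we transmit them by generating the spin glass itself from earlier bits of the message.
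\end{abstract}

\section{Introduction}

In distributed and federated learning, workers repeatedly send gradients over links that are slow compared with their processors, so the gradients are usually compressed. A compressor is judged by the number of bits it sends, the error it introduces, and the time it takes.

The trade-off between the first two is well understood. Squared error $\alpha$ on the unit sphere of $\R^d$ requires about $\frac d2\log\frac1\alpha$ bits \cite{SSR}, where $\log$ has base $2$. We call the number of bits sent beyond this amount the {\em overhead}. Albasyoni, Safaryan, Condat and Richt\'arik \cite{ASCR} set out to find a compressor that is both optimal and efficient, and obtained the two properties separately. Their Spherical Compression is optimal within $3$ bits, but examines exponentially many random points. Their Sparse Dithering is fast, but its guaranteed overhead at $\alpha=1/10$ is $1.69d$.

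This paper asks how small the overhead can be when the encoder and the decoder must run in polynomial time.

\subsection{Related Work}

Coordinate-wise quantizers, with or without a random rotation \cite{QSGD,EDEN,ASCR}, have overhead $\Theta(d)$ at fixed $\alpha$. Greedy sparse regression codes \cite{VST,NW} reduce it by a logarithmic factor. Polar codes achieve the rate--distortion function of discrete \cite{KU} and Gaussian \cite{LSL} sources, and for the binary source their overhead is $d^{1-c}$ for some $c>0$ \cite{GB}. With large kernels, the exponent for discrete problems can be brought down to $1/2+\varepsilon$ \cite{GRY,Wang}. See \cite{ZL} for recent short-length constructions.

In channel coding the exponent $1/2$ is forced by the fluctuations of the noise. In compression it is not forced, since exhaustive search has logarithmic overhead \cite{ZYW,ASCR}. We know of no polynomial-time compressor for Euclidean distortion with overhead $\cO(d^{1/2-c})$ for any $c>0$.

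Our construction borrows from two other areas. From spin-glass theory we take ascent by orthogonal increments, due to Subag \cite{Subag} (see also \cite{Montanari}), the borderline role of logarithmic correlations \cite{FS}, and the counting of critical points by determinants \cite{ABC}. The guarantees in \cite{Subag,Montanari} allow an energy deficit that is a small constant times the dimension, which would give linear overhead here. From lossless compression we take bits-back coding \cite{HvC} on a stack \cite{Duda,TBB}. Our use of importance weights on a sum of Gaussian vectors reverses the relative entropy coder of \cite{FHH}, and is related to \cite{Ruan}.

\subsection{Contributions}

$\bullet$ {\bf An efficient compressor with overhead $d^{1/3+\varepsilon}$.} For every input, our compressor meets the error bound with $\frac d2\log\frac1\alpha+\cO(d^{1/3+\varepsilon}\log\frac2\alpha)$ bits, and both ends run in polynomial time (Theorem~\ref{thm:main}).

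$\bullet$ {\bf Unbiased compression and Gaussian sources.} The same overhead is attained by an unbiased compressor (Corollary~\ref{cor:unbiased}). Since it is $o(\sqrt d)$, we also obtain polynomial-time codes with the optimal second-order rate for the Gaussian source (Corollary~\ref{cor:gauss}).

$\bullet$ {\bf Accurate optimization of a spin glass.} For a logarithmically correlated spin glass in dimension $N$, a sequence of trust-region steps comes within $N^{1/3+\varepsilon}$ of the limiting maximum energy (Theorem~\ref{thm:ascent}).

$\bullet$ {\bf Transmitting a codeword that has no index.} We generate the random code from bits that must be sent anyway, and compress those bits given the codeword. The saving pays for the explicit description of the codeword, apart from the information it carries about the input (Lemma~\ref{lem:refund} and Theorem~\ref{thm:stage}).

\section{Compression Operators and Main Results}\label{sec:results}

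\subsection{The model}

A compression operator $\cC$ is an encoder, which maps $x$ to a binary string, followed by a decoder. As in Spherical Compression, the two share a source of randomness independent of $x$. We compress vectors with $\|x\|\le1$. General vectors are handled by also sending a scale.

Following \cite{ASCR}, an operator on unit vectors belongs to $\mathbb C(\alpha)$ if $\|\cC(x)-x\|^2\le\alpha$ almost surely. It belongs to $\mathbb U(\omega)$ if $\E\,\cC(x)=x$ and $\E\|\cC(x)-x\|^2\le\omega$.

Messages are finite bit strings, while local computation is on real numbers. We treat arithmetic, elementary functions, rounding, symmetric eigenproblems and the trust-region subproblem \cite{MS} as exact, at their usual polynomial cost.

\subsection{Main results}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $d\ge2$, $2^{-d}\le\alpha<1$, and
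\[
b=\frac d2\log\frac1\alpha+C_\varepsilon\,d^{1/3+\varepsilon}\log\frac2\alpha .
\]
\begin{itemize}
\item[(i)] {\rm(Average case.)} There is an operator such that, for every $\|x\|\le1$, we have $\|\cC(x)-x\|^2\le\alpha$ almost surely, the expected message length is at most $b$, and encoding and decoding take expected time $\poly(d)$.
\item[(ii)] {\rm(Worst case.)} There is an operator that always uses at most $b$ bits and $\poly(d)$ time at both ends, such that for every $\|x\|\le1$ we have $\|\cC(x)-x\|^2\le\alpha$ with probability at least $1-2^{-d}$.
\end{itemize}
\end{theorem}

By \cite{ASCR}, every operator in $\mathbb C(\alpha)$ needs $-\log P(\alpha,d)$ bits in expectation, where $P(\alpha,d)\le\alpha^{(d-1)/2}$ is the largest fraction of the sphere covered by a ball of radius $\sqrt\alpha$. So no operator, however slow, improves on $b$ by more than the order of its second term.

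\begin{corollary}\label{cor:unbiased}
For fixed $\omega,\varepsilon>0$ there is an operator in $\mathbb U(\omega)$ with expected time $\poly(d)$ and expected length $\frac d2\log(1+\frac1\omega)+\cO(d^{1/3+\varepsilon})$.
\end{corollary}

The first term is the lower bound of \cite{SSR} for unbiased operators.

\begin{corollary}\label{cor:gauss}
Fix $D,p\in(0,1)$ and $\varepsilon>0$, and let $z_p$ be the upper $p$-quantile of $\cN(0,1)$. There is a polynomial-time fixed-length code with shared randomness that reproduces $x\sim\cN(0,I_d)$ with squared error at most $dD$, except with probability $p$, and whose length is
\[
\frac d2\log\frac1D+\sqrt{\frac d2}\,z_p\log e+\cO(d^{1/3+\varepsilon}).
\]
\end{corollary}

The first two terms are optimal among all codes \cite{IK,KV}.

\subsection{Parameters}

We assume that $d$ is large, since for bounded $d$ a grid proves Theorem~\ref{thm:main}. The letter $C$ denotes constants that depend only on $\varepsilon$. We write {\em whp} for ``with probability $1-o(1)$ as $d\to\infty$'', uniformly in all other data.

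Put $\kappa=\min(\varepsilon,1/10)/4$. Each stage of the compressor has an integer size $N\in[d^{1/3},d]$. Let $\eta=N^{-1/3+\kappa}$, and let $k$ be the least integer with $(1-\eta)^k\le d^{-100}$. Set
\[
v=(1-\eta)^k,\quad q=1-v,\quad \Lambda=\ln\frac1v,\quad R=4\Lambda N\eta^2,\quad \delta=d^{-25},\quad \tau=1+\frac N{2d}.
\]
Thus $\Lambda=\Theta(\ln d)$, $k\le\Lambda/\eta$ and $R=\Theta(N^{1/3+2\kappa}\ln d)$.

\section{Two Tools}\label{sec:tools}

\subsection{Climbing a spin glass}

Define
\[
\xi_0(s)=\sum_{p\ge3}\frac{s^p}p,\qquad \xi(s)=\frac{s^2}2+\xi_0(s)=-\ln(1-s)-s .
\]
Let $h$ be the centered Gaussian field on the open unit ball of $\R^N$ with covariance $\xi(\ip\sigma{\sigma'})/N$.

{\bf Trust-region ascent.} Start from $\sigma_0=0$ and put $v_t=(1-\eta)^t$. For $t=0,\dots,k-1$, let $V_t$ be the orthogonal complement of the earlier steps $u_0,\dots,u_{t-1}$. Choose $u_t$ to maximize
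\[
\ip{\nabla h(\sigma_t)}u+\tfrac12u^\top\nabla^2h(\sigma_t)u\qquad\text{over }u\in V_t,\ \|u\|^2=\eta v_t,
\]
and set $\sigma_{t+1}=\sigma_t+u_t$. Then $\|\sigma_t\|^2=1-v_t$, so $\|\sigma_k\|^2=q$.

\begin{theorem}\label{thm:ascent}
Whp, $h(\sigma_k)\ge\Lambda-R/N$.
\end{theorem}

Here $\Lambda=\int_0^q\sqrt{\xi''}$ is the limiting value in \cite{Subag}. The exponent $1/3$ arises as follows. Using the gradient and the Hessian together makes the relative discretization error $\eta^2$. Each step removes one direction from the Hessian, but the new randomness of later steps repairs the edge of its spectrum, provided that $\eta\gg N^{-1/3}$.

The field $h$ has infinitely many coefficients, so we replace it by random features \cite{RR}. Given a map $\phi$ from $\{\|\sigma\|^2\le1-v/2\}$ to $\R^{\poly(d)}$, a {\em code} is a standard Gaussian vector $g=(g_0,g_1,\dots,g_d)$. Here $g_0$ has the dimension of $\phi$, and $g_1,\dots,g_d$ are $N\times N$ matrices. For a unit vector $x\in\R^d$ put
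\begin{equation}\label{eq:fields}
U(\sigma)=\ip{g_0}{\phi(\sigma)},\qquad \Phi(\sigma)=(\sigma^\top g_i\sigma)_{i=1}^d,\qquad
h_x=\frac1{\sqrt N}\Big(U+\frac{\ip x\Phi}{\sqrt2}\Big).
\end{equation}

\begin{lemma}\label{lem:features}
In polynomial time one can sample an explicit map $\phi$ that whp has the following properties.
\begin{itemize}
\item[(a)] Its partial derivatives of order at most $4$ are bounded by $\poly(d)$.
\item[(b)] The function $\ip{\phi(\sigma)}{\phi(\sigma')}-\xi_0(\ip\sigma{\sigma'})$ and its partial derivatives of order at most $3$ in each argument are bounded by $d^{-100}$.
\end{itemize}
Conditionally on such a $\phi$, Theorem~\ref{thm:ascent} holds for $h_x$, for every fixed unit vector $x$.
\end{lemma}

\subsection{Drawing the code from the message}\label{sec:stack}

The encoder keeps its message as an integer $s\ge0$, called the {\em stack}. A {\em table} is a probability distribution on an alphabet $\mathcal A$ of size $\poly(d)$. Let $K=\lceil\ln^2d\rceil$. Every table $(p_i)$ is rounded to $(w_i2^{-K})$, with positive integers $w_i\ge p_i(2^K-|\mathcal A|)$ that sum to $2^K$. This changes each probability by at most $2^{-K/2}$, and leaves it at least $(1-2^{-K/2})p_i$. Put $b_i=\sum_{j<i}w_j$. We use two operations \cite{Duda,TBB}.
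\begin{itemize}
\item {\em Push} the symbol $i$: replace $s$ by $2^K\lfloor s/w_i\rfloor+b_i+(s\bmod w_i)$.
\item {\em Pop} a symbol: take a fresh shared uniform residue $u$ and put $r=(s+u)\bmod2^K$. Output the $i$ with $b_i\le r<b_i+w_i$, and replace $s$ by $w_i\lfloor s/2^K\rfloor+r-b_i$.
\end{itemize}

\begin{lemma}\label{lem:stack}
Given the table, a push can be undone, which reveals its symbol. Given the table and the symbol, a pop can be undone. Conditionally on the past, a popped symbol is distributed according to the rounded table. Finally, suppose that $s\le e^\lambda$ with $\lambda\ge2K$, and that the symbol has rounded probability $p$. Then $\ln s\le\lambda-\ln p+2^{-K}$ after a push, and $\ln s\le\lambda+\ln p+2^{-K}$ after a pop.
\end{lemma}

A code has far more coordinates than the message has bits, so we generate it from a short list of indices. Let $L=\cO(N\ln d)$ be least with $(1-1/N)^{L-1}\le\delta^2/d^2$. Put $\nu_\ell=(1-1/N)^\ell$ for $0\le\ell<L$, $\nu_L=0$, and $c_\ell=\sqrt{\nu_{\ell-1}-\nu_\ell}$. A {\em dictionary} is a shared family of independent codes $g^{\ell j}$, with $\ell\le L$ and $j\le Q$. Any indices $j_1,\dots,j_L$ that are independent of the dictionary define a code
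\begin{equation}\label{eq:code}
g=\sum_{\ell=1}^Lc_\ell\,g^{\ell j_\ell}.
\end{equation}
The next lemma converts knowledge about a projection of $g$ into a shorter description of the indices.

\begin{lemma}\label{lem:refund}
Let $\Pi$ be a linear map with orthonormal rows from codes to $\R^{N+1}\times\R^d$, and let $\bar X\in\R^{N+1}$. Both may depend on $g$ and on randomness independent of the dictionary. Write $X=(X',X'')=\Pi g$, and suppose that whp
\[
\|X'\|\le C\sqrt{N\Lambda},\qquad \|X'-\bar X\|\le C\delta\sqrt N,\qquad \|X''\|\le C\sqrt d .
\]
Let $f$ be the density of $\cN(\bar X,\delta^2I)\otimes\cN(0,\tau I)$ with respect to the standard Gaussian measure. For a suitable power of two $Q=\poly(d)$, there are tables $\pi_1,\dots,\pi_L$ such that whp
\[
\prod_{\ell}\pi_\ell(j_\ell)\ge Q^{-L}f(X)/d .
\]
The table $\pi_\ell$ is computable in polynomial time from $\Pi$, $\bar X$, the dictionary and $j_1,\dots,j_{\ell-1}$.
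\end{lemma}

Popping the indices uniformly and pushing them back with these tables therefore shortens the message by about $\ln f(X)$ nats.

\section{New Compressor: Spin-Glass Compression (SGC)}\label{sec:sgc}

\subsection{One stage}

A stage receives a unit vector $x$ and a stack, and conveys a vector $Y$ correlated with $x$. The encoder finds a high critical point $\sigma^*$ of $h_x$ on the sphere $\|\sigma\|^2=q$, and $Y$ is essentially $\Phi(\sigma^*)$. On this sphere the typical gradient of $U$ is far larger than that of $\ip x\Phi$. Hence $\sigma^*$ is also nearly critical for $U$, a condition that does not involve $x$ and that the decoder can exploit.

For $y\in\R^N\setminus\{0\}$ write $\hat y=y/\|y\|$ and $\sigma=\sqrt q\,\hat y$, and define
\[
F(y)=U(\sigma),\qquad T(y)=\frac{\ip\sigma{\nabla U(\sigma)}}{\|y\|^2},\qquad S(y)=\frac{F(y)-T(y)}{\sqrt{\Lambda-5/2}} .
\]
We work at $\|y\|\approx v^{-1/2}$, where $F$ varies on the unit scale. Let $\Sigma_y$ be the covariance matrix of $(S,\nabla F+T\hat y)$ at a fixed $y$. It is computable from $\phi$, and we will see that it is almost the identity. The linear map
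\[
\Pi_y\,g=\Big(\Sigma_y^{-1/2}\big(S(y),\ \nabla F(y)+T(y)\hat y\big),\ \Phi(\hat y)\Big)
\]
has orthonormal rows.

We need two conventions. Put $\mu=d^{-30}$. The {\em discretization} of a Gaussian law on $\R$ is the table on $\mu\mathbb Z\cap[-d^{60},d^{60}]$ proportional to its density.

To round $n$ numbers {\em stably} with mesh $\gamma$, choose $i\in\{0,\dots,n\}$ such that all of them are at distance at least $\gamma/(2n+2)$ from $\gamma(\mathbb Z+\frac i{n+1})$, and round them down to that set. Such a shift $i$ exists because each number excludes at most one shift. Anyone who knows $i$, and knows the numbers with error less than $\gamma/(2n+2)$, obtains the same result.

{\bf Encoding scheme.} Using fresh shared randomness, sample $\phi$ and a dictionary. Then:
\begin{enumerate}
\item Pop $j_1,\dots,j_L$ with the uniform table, and form $g$ by \eqref{eq:code}.
\item Run trust-region ascent on $h_x$. Continue by gradient ascent on the sphere $\|\sigma\|^2=q$ until the tangential gradient has norm at most $1$. Call the result $\sigma^*$, and put $y^*=\sigma^*/\sqrt{qv}$.
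\item Stably round $y^*$ to $\bar y$ with mesh $\mu$, and $\nabla^2F(y^*)$ to a symmetric matrix $\bar A$ with mesh $d^{-14}$. Call an eigenvalue of $\bar A$ {\em small} if its modulus is at most $d^{-2}$, and let $n_0$ be the number of small eigenvalues. Form $\tilde A$ from $\bar A$ by replacing each eigenvalue $\theta$ by $\max(|\theta|,d^{-2})$.
\item Pop $y$ from $\cN(\bar y,\delta^2\tilde A^{-2})$ one coordinate at a time, using the discretized conditional laws, as in \cite{Klein}. Put $Y=\Phi(\hat y)$.
\item Round $S(y)$ and $T(y)$ to multiples $\bar S,\bar T$ of $\delta$. Push $j_L,\dots,j_1$ with the tables of Lemma~\ref{lem:refund} for $\Pi=\Pi_y$ and $\bar X=(\bar S,\bar T\hat y)$.
\item Push the coordinates of $y$ with the discretization of $\cN(0,1/(Nv))$.
\item With uniform tables, push the coordinates of $y-y^*$ along the $n_0$ small eigenvectors, to precision $d^{-34}$. Then push $n_0$, $\bar S$, $\bar T$ and the two rounding shifts.
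\end{enumerate}
The stage is abandoned if the gradient ascent exceeds a fixed polynomial number of steps, or if a number in step 7 exceeds a fixed polynomial bound.

{\bf Decoding scheme.} The decoder undoes steps 7, 6 and 5. It now knows $y$ and $g$, and hence $Y$ and $F$. It obtains $\bar A$ by rounding $\nabla^2F(y)$. It estimates $y-y^*$ by a Newton step, taking the small directions from step 7, and obtains $\bar y$ by rounding. It can then undo steps 4 and 1, which restores the original stack.

\begin{theorem}\label{thm:stage}
Let $\|x\|=1$, and let the stack satisfy $s\le e^\lambda$ with $\lambda\ge N\ln^4d$. Let $\rho$ be $\ip xY/\|Y\|$ rounded down to a multiple of $d^{-2}$, and put $P=-\frac d2\ln(1-\rho^2)$. Whp the following hold.
\begin{itemize}
\item[(a)] The decoder recovers $Y$ and $s$ from the new stack $s'$.
\item[(b)] $\rho>0$, $\rho^2\le1/2$ and $N/10\le P\le N$.
\item[(c)] $\ln s'\le\lambda+P+d^{1/3+3\kappa}$.
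\end{itemize}
\end{theorem}

The quantity $P$ is the ideal cost, in nats, of reducing the squared error by the factor $1-\rho^2$.

\subsection{The full compressor: Proof of Theorem \ref{thm:main}}

A stage borrows more bits than it adds, so the stages must start small and grow.

{\bf Construction and variance bound.} Put $B=\frac d2\ln\frac1\alpha$. We maintain an estimate $x_i$ and a radius $r_i$ with $\|x-x_i\|\le r_i$. Initially $x_0=0$, $r_0=1$ and $s=0$. Write $B_i=d\ln(1/r_i)$. While $B_i<B$, run a stage on the direction of $x-x_i$ (any direction if $x=x_i$), with
\[
N_i=\Big\lceil\max\big\{d^{1/3},\ \min(d,\ B_i/\ln^4d,\ B-B_i)\big\}\Big\rceil,\qquad
\lambda_i=2d^{1/3}\ln^4d+B_i+i\,d^{1/3+3\kappa}.
\]
Note that $\lambda_i\ge N_i\ln^4d$. The encoder can check (a)--(c) of Theorem~\ref{thm:stage}. If any of them fails, it restores the stack and tries again with fresh shared randomness. After a successful trial it sets
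\[
x_{i+1}=x_i+r_i\rho\,Y/\|Y\|,\qquad r_{i+1}=r_i\sqrt{1-\rho^2}.
\]
Then $B_{i+1}=B_i+P$, so (c) maintains the bound $s\le e^{\lambda_i}$. If $\|x-x_i\|=tr_i$, then
\[
\|x-x_{i+1}\|^2\le r_i^2(t^2-2t\rho^2+\rho^2)\le r_{i+1}^2,
\]
by convexity in $t\in[0,1]$ and $\rho^2\le1/2$. On termination $r_i^2\le\alpha$, and we put $\cC(x)=x_i$.

The message lists the value $\rho$ and the number of trials for each stage, followed by the final stack. The list determines all $N_i$ and $\lambda_i$. The decoder undoes the stages in reverse order and adds up their contributions.

{\bf Upper bound on the number of bits.} Consider which term attains the inner minimum in $N_i$.
\begin{itemize}
\item If it is the first, $B_i$ increases by at least $d/10$.
\item If it is the second, then $B_i\le d\ln^4d$, and $B_i$ increases by at least $\max(d^{1/3},B_i/\ln^4d)/10$.
\item If it is the third, then $B-B_i\le d$, and this gap decreases by at least $\max(d^{1/3},B-B_i)/10$.
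\end{itemize}
So there are $n=\cO(\ln^5d+\ln\frac1\alpha)$ stages. Also $B_n\le B+d^{1/3}+1$, since $P\le N_i$. Therefore
\[
\lambda_n\le B+Cd^{1/3+\varepsilon}\log\frac2\alpha .
\]
Each trial takes polynomial time and succeeds with probability at least $1/2$. The list therefore takes $\cO(n\log d)$ bits in expectation, which proves (i).

For (ii), allow at most $2d$ trials per stage and output $0$ if a stage exhausts them. Since $n=\cO(d)$, this happens with probability at most $n4^{-d}\le2^{-d}$. \qed

\section{Limitations}

SGC is not a practical compressor. The degree of its polynomial running time is very large, and we have not tried to reduce it. We have no lower bound for polynomial-time schemes beyond the information-theoretic one, so it remains open whether they can have polylogarithmic overhead. The construction also relies on rotation invariance and does not cover Hamming distortion.

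\begin{thebibliography}{99}\small

\bibitem{AH} A.~Adhikari and J.~Huang. Dyson Brownian motion for general $\beta$ and potential at the edge. {\em Probab. Theory Related Fields} 178, 2020.
\bibitem{ASCR} A.~Albasyoni, M.~Safaryan, L.~Condat and P.~Richt\'arik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.
\bibitem{QSGD} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka and M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. {\em NeurIPS}, 2017.
\bibitem{ABC} A.~Auffinger, G.~Ben Arous and J.~\v Cern\'y. Random matrices and complexity of spin glasses. {\em Comm. Pure Appl. Math.} 66, 2013.
\bibitem{Duda} J.~Duda. Asymmetric numeral systems. arXiv:0902.0271, 2009.
\bibitem{EYY} L.~Erd\H os, H.-T.~Yau and J.~Yin. Rigidity of eigenvalues of generalized Wigner matrices. {\em Adv. Math.} 229, 2012.
\bibitem{FHH} G.~Flamich, M.~Havasi and J.~M.~Hern\'andez-Lobato. Compressing images by encoding their latent representations with relative entropy coding. {\em NeurIPS}, 2020.
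\bibitem{FS} Y.~V.~Fyodorov and H.-J.~Sommers. Classical particle in a box with random potential: exploiting rotational symmetry of replicated Hamiltonian. {\em Nuclear Phys. B} 764, 2007.
\bibitem{GB} D.~Goldin and D.~Burshtein. Improved bounds on the finite length scaling of polar codes. {\em IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{GRY} V.~Guruswami, A.~Riazanov and M.~Ye. Ar\i kan meets Shannon: polar codes with near-optimal convergence to channel capacity. {\em STOC}, 2020.
\bibitem{HvC} G.~Hinton and D.~van Camp. Keeping the neural networks simple by minimizing the description length of the weights. {\em COLT}, 1993.
\bibitem{IK} A.~Ingber and Y.~Kochman. The dispersion of lossy source coding. {\em Data Compression Conference}, 2011.
\bibitem{Klein} P.~Klein. Finding the closest lattice vector when it's unusually close. {\em SODA}, 2000.
\bibitem{KU} S.~B.~Korada and R.~Urbanke. Polar codes are optimal for lossy source coding. {\em IEEE Trans. Inform. Theory} 56, 2010.
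\bibitem{Kosters} H.~K\"osters. On the second-order correlation function of the characteristic polynomial of a real symmetric Wigner matrix. {\em Electron. Commun. Probab.} 13, 2008.
\bibitem{KV} V.~Kostina and S.~Verd\'u. Fixed-length lossy compression in the finite blocklength regime. {\em IEEE Trans. Inform. Theory} 58, 2012.
\bibitem{LSL} L.~Liu, J.~Shi and C.~Ling. Polar lattices for lossy compression. {\em IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{Montanari} A.~Montanari. Optimization of the Sherrington--Kirkpatrick Hamiltonian. {\em FOCS}, 2019.
\bibitem{MS} J.~J.~Mor\'e and D.~C.~Sorensen. Computing a trust region step. {\em SIAM J. Sci. Statist. Comput.} 4, 1983.
\bibitem{NW} A.~No and T.~Weissman. Rateless lossy compression via the extremes. {\em IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. {\em NeurIPS}, 2007.
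\bibitem{Ruan} Y.~Ruan et al. Improving lossless compression rates via Monte Carlo bits-back coding. {\em ICML}, 2021.
\bibitem{SSR} M.~Safaryan, E.~Shulgin and P.~Richt\'arik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. arXiv:2002.08958, 2020.
\bibitem{Subag} E.~Subag. Following the ground states of full-RSB spherical spin glasses. {\em Comm. Pure Appl. Math.} 74, 2021.
\bibitem{TBB} J.~Townsend, T.~Bird and D.~Barber. Practical lossless compression with latent variables using bits back coding. {\em ICLR}, 2019.
\bibitem{EDEN} S.~Vargaftik et al. EDEN: Communication-efficient and robust distributed mean estimation for federated learning. {\em ICML}, 2022.
\bibitem{VST} R.~Venkataramanan, T.~Sarkar and S.~Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. {\em IEEE Trans. Inform. Theory} 60, 2014.
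\bibitem{Wang} H.-P.~Wang. {\em Complexity and second moment of the mathematical theory of communication.} PhD thesis, University of Illinois, 2021.
\bibitem{ZYW} Z.~Zhang, E.-H.~Yang and V.~K.~Wei. The redundancy of source coding with a fidelity criterion, part I. {\em IEEE Trans. Inform. Theory} 43, 1997.
\bibitem{ZL} J.~Zhao and C.~T.~Li. Rejection-sampled linear codes for lossy compression and channel simulation. arXiv:2506.09239, 2025.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proofs for Section \ref{sec:tools}}

\subsection{Trust-region ascent: Proof of Theorem \ref{thm:ascent}}\label{app:ascent}

In this subsection a GOE matrix on a subspace of $\R^N$ has off-diagonal variance $1/N$ and diagonal variance $2/N$. Put
\[
\gamma_t=\sqrt{v_t}\,\nabla h(\sigma_t)|_{V_t},\qquad M_t=v_t\nabla^2h(\sigma_t)|_{V_t},\qquad
\Gamma_t=\max_{w\in V_t,\ \|w\|^2=\eta}\Big(\ip{\gamma_t}w+\tfrac12w^\top M_tw\Big).
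\]
Thus $\Gamma_t$ is the gain predicted by the quadratic model at step $t$.

{\bf Conditioning.} Let $\mathcal F_t$ be generated by $(h(\sigma_i),\gamma_i,M_i)_{i\le t}$. Let $r_t(w)$ be the remainder after the second-order Taylor expansion of $h(\sigma_t+w)$ in $w\in V_t$. We claim that, given $\mathcal F_t$, the field $r_t$ is centered Gaussian with covariance $\xi_0(\ip w{w'}/v_t)/N$.

This holds for $t=0$. Assume it for $t$. The step $u_t$ is $\mathcal F_t$-measurable. On $V_{t+1}$, the field $w\mapsto r_t(u_t+w)$ therefore has conditional covariance $1/N$ times
\[
\xi_0\big(\eta+(1-\eta)s\big)=\xi_0(\eta)+\eta^2s+\frac{1-(1-\eta)^2}2\,s^2+\xi_0(s),\qquad s=\frac{\ip w{w'}}{v_{t+1}} .
\]
Its constant, linear, quadratic and remaining parts are independent, with these four covariances. This proves the claim for $t+1$.

By optimality of $u_t$, the gradient of the quadratic model at $u_t$ is parallel to $u_t$, so it vanishes on $V_{t+1}$. Hence, given $\mathcal F_t$, the following three quantities are independent:
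\begin{equation}\label{eq:innov}
\begin{gathered}
h(\sigma_{t+1})-h(\sigma_t)-\Gamma_t\sim\cN(0,\xi_0(\eta)/N),\qquad \gamma_{t+1}\sim\cN(0,\eta^2I/N),\\
M_{t+1}-(1-\eta)M_t|_{V_{t+1}}\sim\sqrt{1-(1-\eta)^2}\;\mathrm{GOE}.
\end{gathered}
\end{equation}
Let $\tilde M(s)$ be the stationary process $d\tilde M=-\tilde M\,ds+\sqrt2\,d\mathsf B$ on $N\times N$ matrices, where $\mathsf B$ is a Brownian motion with $\mathsf B(1)\sim\mathrm{GOE}$. Put $s_t=\ln(1/v_t)$. By \eqref{eq:innov} we may take $M_t=\tilde M(s_t)|_{V_t}$. For $s_t<s\le s_{t+1}$ define $M(s)=\tilde M(s)|_{V_{t+1}}$, and let $M(0)=\tilde M(0)$.

{\bf The full matrix.} Write $z=2\cosh\theta$. The Stieltjes transform of the semicircle law is $m(z)=e^{-\theta}$, and $1+2|m'(z)|=\coth\theta$. Let
\[
G_p=\frac1N\tr\,(z-M(s))^{-p},
\]
and define $\tilde G_p$ from $\tilde M(s)$ in the same way.

We use the rigidity theorem of \cite{EYY}. For all $c,D>0$ and large $N$, with probability at least $1-N^{-D}$, the $j$th eigenvalue of an $N\times N$ GOE matrix is within $N^{c-2/3}\min(j,N+1-j)^{-1/3}$ of the corresponding semicircle quantile, for every $j$.

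By a union bound over a time grid of mesh $N^{-10}$ and continuity, whp this holds for $\tilde M(s)$ with $c=\kappa/2$ at all $s\le\Lambda$. Comparing with the sum over quantiles, and that sum with its integral, gives for $\eta/4\le\theta\le1$
\begin{equation}\label{eq:rigid}
z-\lambda_{\max}(\tilde M)\ge\frac{\theta^2}2,\qquad |\tilde G_1-m|\le\frac{CN^{\kappa/2}}{N\theta^2},\qquad \tilde G_2\le(1+N^{-\kappa})|m'| .
\end{equation}
For the last bound, each eigenvalue is displaced by at most $CN^{-3\kappa/2}$ times its distance from $z$. Replacing the sum by the integral has relative error at most $C/(N\theta^3)\le CN^{-3\kappa}$.

By Cauchy interlacing, $G_p\le\tilde G_p$. Moreover, removing one direction lowers $G_1$ by at most $2/(N\theta^2)$.

{\bf The restricted matrix.} We show that whp, for all $t\le k$ and $\theta_0\in\{\eta/4,\eta/2,\eta\}$,
\begin{equation}\label{eq:local}
|G_1-e^{-\theta_0}|\le N^{-2\kappa}\eta\qquad\text{at time $s_t$ and }z=2\cosh\theta_0 .
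\end{equation}
The upper bound on $G_1$ follows from \eqref{eq:rigid}, since $1/(N\eta^2)=N^{-3\kappa}\eta$.

For the lower bound we follow a characteristic, as in \cite{AH}. Let $\theta(s)=\theta_0+s_t-s$ and $z(s)=2\cosh\theta(s)$ on $[s_*,s_t]$, where $s_*$ is the least $s\ge0$ with $\theta(s)\le1$. Between removals, It\^o's formula gives
\[
dG_1=\Big(G_1+(2G_1-z-\dot z)G_2+\frac2NG_3\Big)ds+d\mathcal M,\qquad
d\langle\mathcal M\rangle=\frac{4G_4}{N^2}\,ds\le\frac{C\,ds}{N^2\theta^5}.
\]
Here all processes are stopped if \eqref{eq:rigid} fails. Along the characteristic, $z+\dot z=2m$ and $\dot m=m$. So $\Delta=m-G_1$ satisfies
\[
d\Delta\le(1+2G_2)\Delta\,ds-d\mathcal M
\]
between removals. While $\Delta>0$, we may replace $1+2G_2$ by $(1+N^{-\kappa})\coth\theta$. The resulting integrating factor is deterministic:
\[
J(s)=\Big(\frac{\sinh\theta(s)}{\sinh\theta_0}\Big)^{1+N^{-\kappa}}\le\frac{C\theta(s)}\eta .
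\]
Integrate from the last time at which $\Delta\le0$, or from $s_*$ if there is none. This gives
\[
\Delta(s_t)\le J(s_*)\Delta(s_*)_++\sum_{s_*\le s_i<s_t}\frac{2J(s_i)}{N\theta(s_i)^2}
+2\sup_{s}\Big|\int_{s_*}^sJ\,d\mathcal M\Big| .
\]
We bound the three terms.
\begin{itemize}
\item Either $s_*=0$ and nothing has been removed, or $\theta(s_*)=1$ and at most $k$ directions have been removed. By \eqref{eq:rigid}, the first term is at most $C(N^{\kappa/2}+\Lambda)/(N\eta^2)$.
\item The times $s_i$ are at least $\eta$ apart, so the sum is at most $C\ln N/(N\eta^2)$.
\item The martingale has quadratic variation at most $C\eta^{-2}N^{-2}\int_{\eta/4}^1\theta^{-3}d\theta\le C/(N\eta^2)^2$. It exceeds $\ln N/(N\eta^2)$ with probability smaller than any power of $1/N$.
\end{itemize}
A union bound over $t$ and $\theta_0$ proves \eqref{eq:local}.

{\bf The gain in one step.} Let $t\ge1$, and define the convex function
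\[
\psi(z)=\eta z+\gamma_t^\top(z-M_t)^{-1}\gamma_t,\qquad z>\lambda_{\max}(M_t).
\]
Given $M_t$, the quadratic form has mean $\eta^2G_1$ and standard deviation $\eta^2\sqrt{2G_2/N}$. At the three points in \eqref{eq:local} the standard deviation is at most $CN^{-3\kappa/2}\eta^3$. By Bernstein's inequality, whp for all $t$,
\[
\psi\big(2\cosh(c\eta)\big)=2\eta+\eta^2+(c^2-c+o(1))\eta^3,\qquad c\in\{\tfrac14,\tfrac12,1\}.
\]
The middle value is the smallest, so $\psi$ has a stationary point $z^*\in(2\cosh(\eta/4),2\cosh\eta)$. The vector $w=(z^*-M_t)^{-1}\gamma_t$ has $\|w\|^2=\eta$ and model value $\psi(z^*)/2$. The quadratic form decreases in $z$, so
\[
2\Gamma_t\ge2\eta+\gamma_t^\top(2\cosh\eta-M_t)^{-1}\gamma_t\ge2\eta+\eta^2-2\eta^3 .
\]
Thus $\Gamma_t\ge-\ln(1-\eta)-2\eta^3$. For $t=0$ we have $\gamma_0=0$, and rigidity gives $\Gamma_0\ge\eta-\eta^3\ge-\ln(1-\eta)-\eta^2$.

The scalar innovations in \eqref{eq:innov} sum to a Gaussian variable of variance at most $\Lambda\eta^2/N$, which is whp at least $-\eta^2$. Therefore $h(\sigma_k)\ge\Lambda-2k\eta^3-2\eta^2\ge\Lambda-4\Lambda\eta^2$. \qed

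\subsection{Random features: Proof of Lemma \ref{lem:features}}

For $t>0$ and $w\sim\cN(0,I_N)$, put $e(\sigma)=\exp(i\sqrt t\ip w\sigma+t\|\sigma\|^2/2)$. Then $\E\,e(\sigma)\overline{e(\sigma')}=e^{t\ip\sigma{\sigma'}}$. In particular, homogeneous parts of $e$ of different degrees are orthogonal. Let $e_3$ be $e$ minus its second-order Taylor polynomial at $0$. Then
\[
\int_0^\infty\E\,e_3(\sigma)\overline{e_3(\sigma')}\;\frac{e^{-t}}t\,dt=\xi_0(\ip\sigma{\sigma'}).
\]
Take $t$ uniform on $[0,t_*]$ with $t_*=d/v$, and use the feature $\sqrt{t_*/t}\,e^{-t/2}e_3(\sigma)\mathbf 1\{\|w\|\le d\}$.

Its derivatives of order at most $4$ are bounded by $\poly(d)$. Indeed, $e^{-t/2}|e|\le1$, and for $t\le1$ the function $e_3$ and its derivatives carry a factor $\sqrt t$. Since $|\ip\sigma{\sigma'}|\le1-v/2$, the two truncations change the kernel and its derivatives by an amount exponentially small in $d$.

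Let $\phi$ list the real and imaginary parts of $n$ independent features, divided by $\sqrt n$. Then (a) holds. For a large enough $n=\poly(d)$, Hoeffding's inequality on a net of $d^{CN}$ pairs of points gives (b) whp.

It remains to transfer Theorem~\ref{thm:ascent}. The covariance of $h_x$ equals that of $h$ up to the error in (b). Let $o$ list the values, restricted gradients and restricted Hessians seen by the ascent, in bases determined by the past. We omit the value and gradient at $0$, which vanish for both fields. Then $o$ has fewer than $d^3$ coordinates.

Each observation is a linear query determined by the earlier ones. For either field, the density of $o$ is therefore the centered Gaussian density whose covariance is that of the fixed queries determined by $o$. Call this covariance $\Sigma$ for $h$ and $\Sigma'$ for $h_x$. By (b), $\|\Sigma-\Sigma'\|\le d^{-90}$.

For fixed queries, subtracting from each observation its prediction by the preceding quadratic model is a linear map of norm $\cO(1)$. Under $h$ it produces independent coordinates of variance at least $\eta^3/(3N)$, by the calculation in Section~\ref{app:ascent}. So $\|\Sigma^{-1}\|\le d^3$. Also, under $h$ the variable $o^\top\Sigma^{-1}o$ is chi-squared, hence whp at most $2d^3$. On this event the two densities agree within a factor $1+o(1)$. The conclusion of Theorem~\ref{thm:ascent} depends only on $o$, so it transfers. \qed

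\subsection{The stack: Proof of Lemma \ref{lem:stack}}

Let $s'$ be the new stack. After a push, $s'\bmod2^K$ determines $i$ and $s\bmod w_i$, while $\lfloor s'/2^K\rfloor=\lfloor s/w_i\rfloor$. After a pop, dividing $s'$ by $w_i$ gives $\lfloor s/2^K\rfloor$ and $r$, and hence $s$. The residue $r$ is uniform whatever $s$ is, which gives the law of the symbol. Finally, $s'\le s/p+2^K$ after a push, and $s'\le p(s+2^K)$ after a pop. The size bounds follow since $2^K\le2^{-K}e^\lambda$. \qed

\subsection{Compressing the indices: Proof of Lemma \ref{lem:refund}}

Put $Z_{\ell j}=\Pi g^{\ell j}$, $Z_\ell=Z_{\ell j_\ell}$ and $X_\ell=\sum_{i\le\ell}c_iZ_i$. Let $f_\ell(x)=\E f(x+\sqrt{\nu_\ell}\,Z)$ for a standard Gaussian $Z$. Then $f_0(0)=1$ and $f_L=f$. Define
\[
w_{\ell j}=\frac{f_\ell(X_{\ell-1}+c_\ell Z_{\ell j})}{f_{\ell-1}(X_{\ell-1})},\qquad
\bar w_\ell=\frac1Q\sum_jw_{\ell j},\qquad \pi_\ell(j)=\frac{w_{\ell j}}{Q\bar w_\ell}.
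\]
The product telescopes: $\prod_\ell\pi_\ell(j_\ell)=Q^{-L}f(X)/\prod_\ell\bar w_\ell$.

Condition on the indices, the selected dictionary entries, $\Pi$ and $\bar X$. The unselected $Z_{\ell j}$ are then independent standard Gaussian vectors, so their weights have mean $1$. The conditional mean of $\prod_\ell\bar w_\ell$ is thus at most $\prod_\ell(1+w_{\ell j_\ell}/Q)$.

It suffices to prove that whp all $w_{\ell j_\ell}\le d^{C}$, with $C$ independent of $Q$. For $Q\ge Ld^C$ the conditional mean is then at most $e$, and Markov's inequality gives $\prod_\ell\bar w_\ell\le d$ whp.

We use primes for the two coordinate blocks. The function $\ln f_\ell$ is quadratic, with Hessian $-\beta'I$ and $-\beta''I$ on the blocks. Here $\beta=b/(1+b\nu_\ell)$, where $b'=\delta^{-2}-1$ and $b''=\tau^{-1}-1$. Hence
\[
0\le\beta'\le\min(\nu_\ell^{-1},\delta^{-2}),\qquad 0\le-\beta''\le N/(2d).
\]
Its gradient $G$ at $X_{\ell-1}$ has blocks
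\[
G'=\beta'(\bar X-X'_{\ell-1})+\frac{\bar X}{1+b'\nu_\ell},\qquad G''=-\beta''X''_{\ell-1}.
\]
Applying Jensen's inequality to $f_{\ell-1}(x)=\E f_\ell(x+c_\ell Z)$, we get
\begin{equation}\label{eq:weight}
\ln w_{\ell j_\ell}\le c_\ell\ip G{Z_\ell}+\tfrac12c_\ell^2\beta'(N+1)+\tfrac12c_\ell^2|\beta''|\,\|Z''_\ell\|^2 .
\end{equation}

Now condition only on the indices, $g$, $\Pi$ and $\bar X$. Then $(X_\ell)$ is a Gaussian bridge from $0$ to $X$. In particular $X-X_\ell\sim\cN(\nu_\ell X,\nu_\ell(1-\nu_\ell)I)$. Given also $X_1,\dots,X_{\ell-1}$, the vector $Z_\ell$ has mean $m=c_\ell(X-X_{\ell-1})/\nu_{\ell-1}$ and covariance at most $I$. So whp, for all $\ell$,
\[
\|X'-X'_\ell\|\le C\sqrt{\nu_\ell N\Lambda},\qquad \|X''-X''_\ell\|\le C\sqrt{\nu_\ell d},\qquad \|Z''_\ell\|\le C\sqrt d .
\]
We have $c_\ell^2\le1/N$ and $c_\ell^2\beta'\le2/N$, so the last two terms of \eqref{eq:weight} are at most $C$.

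For the first term, note that $\sqrt{\beta'}(\sqrt{\nu_{\ell-1}}+\delta)\le3$. If $\ell<L$, then $c_\ell^2=\nu_{\ell-1}/N$, and therefore
\[
c_\ell\|G'\|\le C\sqrt\Lambda,\quad \|m'\|\le C\sqrt\Lambda,\quad c_\ell\|G''\|\le C\sqrt{N/d},\quad \|m''\|\le C\sqrt{d/N}.
\]
If $\ell=L$, then $c_L\le\delta/d$, which gives $c_L\|G\|\le C\sqrt{N\Lambda}/d$ and $\|m\|\le C\sqrt{d\Lambda}$. In both cases $c_\ell\ip G{Z_\ell}$ is conditionally Gaussian, with mean and variance at most $C\Lambda$. A union bound over $\ell$ gives $\ln w_{\ell j_\ell}\le C\ln d$ whp. \qed

\section{Proofs for Section \ref{sec:sgc}}

We prove Theorem~\ref{thm:stage}. Fix $\phi$ as in Lemma~\ref{lem:features}. The popped indices are independent of the dictionary, so $g$ is standard Gaussian. Given $g$, the point $y$ is sampled with independent randomness, by Lemma~\ref{lem:stack}.

\subsection{The field near a point}

Let $\cS=\{y:|\,\|y\|-v^{-1/2}|\le1\}$. For $y\in\cS$ and $\sigma=\sqrt q\,\hat y$, put
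\[
a(y)=\ip x{\Phi(\hat y)},\qquad W(y)=\frac q{\|y\|^2}\,\nabla^2U(\sigma)|_{y^\perp}.
\]
Differentiating the definition of $F$ gives
\begin{equation}\label{eq:hess}
\nabla F\perp y,\qquad \nabla^2F|_{y^\perp}=W-TI,\qquad (\nabla^2F)y=-\nabla F .
\end{equation}
Define the {\em model law} of $(S,T,a,\nabla F,W)$ as follows. The five entries are independent. The first three and the $N-1$ coordinates of $\nabla F$ are standard Gaussian. The matrix $W$ is GOE with off-diagonal variance $1$ and diagonal variance $2$.

\begin{lemma}\label{lem:jet}
(a) For each fixed $y\in\cS$, the covariance of $(S,T,a,\nabla F,W)$ differs from that of the model law by at most $Cd^{-50}$ in each entry.

(b) Whp, $\|\sum_ix_ig_i\|\le C\sqrt N$ in operator norm, and everywhere on $\cS$ we have $|S|,|T|\le C\sqrt{N\Lambda}$ and $\|\nabla^2F\|,\|\nabla^3F\|\le d^3$.
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:features}(b), we may compute with the kernel $\xi_0$. For $w,w'\perp\sigma$, the covariance of $U(t\sigma+w)$ and $U(t'\sigma+w')$ is $\xi_0(tt'q+\ip w{w'})$. Hence $(F,T)$, $\nabla F$ and $W$ are independent, the gradient is isotropic, and $W$ is a multiple of a GOE matrix.

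We have $\xi_0'(q)=q^2/v$, $\xi_0''(q)=v^{-2}-1$ and $\|y\|^{-2}=v(1+\cO(\sqrt v))$. Up to errors $\cO(\sqrt v)$, the gradient and $W$ therefore have the model variances, and
\[
\mathrm{Var}\,F=\xi_0(q)=\Lambda-\tfrac32,\quad \mathrm{Cov}(F,T)=vq\xi_0'(q)=1,\quad \mathrm{Var}\,T=v^2\big(q\xi_0'(q)+q^2\xi_0''(q)\big)=1 .
\]
This gives the claim for $(S,T)$. The variable $a$ is exactly standard and is independent of $U$.

(b) The first bound is the usual one for a Gaussian matrix. For the others, note that
\[
\xi_0(q\ip{\hat y}{\hat y'})=\Lambda-\ln\Big(1+\frac{q\|\hat y-\hat y'\|^2}{2v}\Big)-q\ip{\hat y}{\hat y'}-\frac{q^2}2\ip{\hat y}{\hat y'}^2,
\]
and that $y\mapsto\hat y/\sqrt v$ has bounded derivatives on $\cS$. So each partial derivative of $F$ of order $1$ to $3$ has variance at most $C$, as do $S$ and $T$.

By Lemma~\ref{lem:features}(a), whp all these functions are $\poly(d)$-Lipschitz. A union bound over a net of size $d^{CN}$ bounds them by $C\sqrt{N\Lambda}$ on $\cS$. The operator norms are at most $N^{3/2}$ times larger.
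\end{proof}

\subsection{Decodability: Proof of part (a)}

Whp the derivatives of $h_x$ up to order two are bounded by $\poly(d)$. Gradient ascent with a suitable inverse-polynomial step then increases $h_x$ at each iteration, and stops after polynomially many iterations. By Lemma~\ref{lem:features},
\begin{equation}\label{eq:energy0}
h_x(\sigma^*)\ge\Lambda-R/N .
\end{equation}
By \eqref{eq:fields} and Lemma~\ref{lem:jet}(b), the tangential gradient of $U$ at $\sigma^*$ has norm at most $C\sqrt N$. Hence $\|\nabla F(y^*)\|\le C\sqrt{Nv}\le d^{-49}$.

In step 4, every conditional standard deviation is at least $\delta/\|\tilde A\|\ge d^2\mu/2$. Each discretized probability is therefore $\mu$ times the Gaussian density, within a factor $1+\cO(d^{-2})$. Whp the truncation of the alphabet and the rounding of the tables have negligible effect, since whp every popped symbol has probability at least $d^{-C}$. The squared standardized residuals add up to $\|\tilde A(y-\bar y)\|^2/\delta^2$, and whp this is at most $2N$.

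Let $p_1(\cdot)$ be the law of $y$ given $g$. We conclude that whp $\|y-y^*\|\le d^{-22}$ and
\begin{equation}\label{eq:p1}
\ln p_1(y)=N\ln\mu-\frac N2\ln(2\pi\delta^2)+\ln\det\tilde A-\frac{\|\tilde A(y-\bar y)\|^2}{2\delta^2}+o(1).
\end{equation}

The Hessians of $F$ at $y$ and $y^*$ differ by at most $d^{-19}$. The tolerance of their stable rounding is at least $d^{-16}/4$, so the decoder obtains $\bar A$. Since $\|\bar A-\nabla^2F(y^*)\|\le d^{-13}$, Taylor's formula gives
\begin{equation}\label{eq:newton}
\|\nabla F(y)-\bar A(y-y^*)\|\le d^{-49}+d^{-35}+d^{-41}\le2d^{-35}.
\end{equation}
The decoder inverts $\bar A$ on the eigenvectors that are not small, and uses step 7 for the others. This determines $y^*$ within $3d^{-33}$. The tolerance for $\bar y$ is at least $d^{-31}/4$, so it obtains $\bar y$.

The tables of step 5 depend only on $y$, $\bar S$, $\bar T$, the shared randomness and the earlier indices. Those of step 4 depend only on $\bar A$, $\bar y$ and the earlier coordinates. So every operation can be undone, which proves (a).

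\subsection{The net cost of the point $y$}

From now on, $S,T,a,\nabla F,W$ are evaluated at $y$. By \eqref{eq:newton} and $\|\bar y-y^*\|\le\mu\sqrt d$, we have $\|\nabla F\|\le\|\tilde A(y-\bar y)\|+\delta/d$. Therefore
\begin{equation}\label{eq:grad}
\|\nabla F\|^2\le\|\tilde A(y-\bar y)\|^2+\delta^2\le3N\delta^2 .
\end{equation}
Define the excess log-determinant
\[
\cD=\frac12\ln\det\Big((W-TI)^2+\frac1NI\Big)-\frac N2\ln N+\frac N2-\frac{T^2}4 .
\]
By \eqref{eq:hess}, the eigenvalues of $\bar A$ are within $d^{-12}$ of those of $(W-TI)\oplus0$. If $\theta$ is one of the latter, the corresponding eigenvalue of $\tilde A$ is at most $(1+d^{-11})(\theta^2+1/N)^{1/2}$. In a small direction it is at most $d^{-1}(\theta^2+1/N)^{1/2}$.

Let $p_0$ be the product law used in step 6. Since $v\|y\|^2=1+\cO(\sqrt v)$,
\[
-\ln p_0(y)\le-N\ln\mu+\frac N2\ln\frac{2\pi}{Nv}+\frac N2+o(1).
\]
Combining these bounds with \eqref{eq:p1} and \eqref{eq:grad}, whp
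\begin{equation}\label{eq:ycost}
\ln\frac{p_1(y)}{p_0(y)}\le\cD-n_0\ln d+\frac{T^2}4+\frac{N\Lambda}2-N\ln\delta-\frac{\|\nabla F\|^2}{2\delta^2}+C .
\end{equation}

\subsection{A first-moment bound: Proof of part (b)}

Put
\[
\zeta=\big(S,\ T/\sqrt2,\ a\big),\qquad \zeta_0=\sqrt N\big(\sqrt{\Lambda-5/2},\ \sqrt2,\ 1/\sqrt2\big).
\]
Then $\|\zeta_0\|^2=N\Lambda$. Also $\ip\zeta{\zeta_0}=\sqrt N(F+a/\sqrt2)=Nh_x(\sigma^*)+o(1)$, because $\|y-y^*\|\le d^{-22}$ and $1-q\le d^{-100}$. So \eqref{eq:energy0} gives
\begin{equation}\label{eq:energy}
\|\zeta\|^2-N\Lambda\ge\|\zeta-\zeta_0\|^2-2R-1 .
\end{equation}

\begin{lemma}\label{lem:first}
Whp, $\cD_++n_0\ln d+\frac12\|\zeta-\zeta_0\|^2\le R+C\ln d$, where $\cD_+=\max(\cD,0)$.
\end{lemma}

\begin{proof}
We use an identity of K\"osters \cite{Kosters}. Let $W_n$ be an $n\times n$ GOE matrix with off-diagonal variance $1$ and diagonal variance $2$. For complex $z,z'$ and $|t|<1$,
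\[
\sum_{n\ge0}\frac{t^n}{n!}\,\E\big[\det(W_n-z)\det(W_n-z')\big]
=\frac{\exp\Big(\dfrac{zz't-(z^2+z'^2)t^2/2}{1-t^2}\Big)}{(1-t)^{5/2}(1+t)^{1/2}} .
\]
(Each coefficient is a polynomial in $z,z'$, so the complex case follows from the real one.)

Take $z=T+i/\sqrt N$, $z'=\bar z$ and $t=1-1/N$. All terms on the left are nonnegative, and the exponent is at most $T^2/2+1$. Keeping the term $n=N-1$, we find that under the model law
\[
\E\Big[\det\Big((W-TI)^2+\frac1NI\Big)\,\Big|\,T\Big]\le C\,(N-1)!\,N^{5/2}e^{T^2/2}.
\]
By Stirling's formula, $\E[e^{2\cD_+}\mid T]\le CN^2$.

For $y\in\cS$ define
\[
\Xi(y)=\delta^{-(N-1)}\exp\Big(-\frac{\|\nabla F\|^2}{2\delta^2}+2\cD_++\frac{S^2+T^2+a^2}2\Big)
\]
if all coordinates of $(S,T,a,\nabla F,W)$ have modulus at most $2d^3$. In all other cases put $\Xi(y)=0$.

For fixed $y$, Lemma~\ref{lem:jet}(a) shows that the density of these coordinates on that range is at most twice the model density. Under the model law, the factor $\delta^{-(N-1)}\exp(-\|\nabla F\|^2/(2\delta^2))$ has mean at most $1$. Integrating over $W$ contributes at most $CN^2$, and then each of $S,T,a$ contributes at most $4d^3$. Hence $\E\,\Xi(y)\le Cd^{11}$ for every fixed $y$.

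For the random point chosen by the encoder, it follows that
\[
\E\Big[\frac{p_0(y)}{p_1(y)}\,\Xi(y)\Big]\le\sum_{y'}p_0(y')\,\E\,\Xi(y')\le Cd^{11}.
\]
By Markov's inequality, whp $\ln\Xi(y)\le\ln(p_1(y)/p_0(y))+12\ln d$. Also $\Xi(y)>0$ whp, by Lemma~\ref{lem:jet}(b) and \eqref{eq:grad}. Substituting \eqref{eq:ycost} gives
\[
2\cD_+-\cD+n_0\ln d+\tfrac12\big(\|\zeta\|^2-N\Lambda\big)\le C\ln d .
\]
Now use $2\cD_+-\cD\ge\cD_+$ and \eqref{eq:energy}.
\end{proof}

In particular, $a=\ip xY=\sqrt{N/2}+\cO(\sqrt R)$.

The point $y$ depends on the code only through $g_0$ and $\sum_ix_ig_i$. So the component of $Y$ orthogonal to $x$ is standard Gaussian, and its squared norm $\chi=\|Y\|^2-a^2$ is whp $d+\cO(\sqrt{d\ln d})$.

Since $R=o(N)$, we obtain $\rho>0$, $\rho^2\le1/3+o(1)$, and
\begin{equation}\label{eq:progress}
P=\frac d2\ln\frac{\|Y\|^2}\chi+o(1)=(1+o(1))\,\frac d2\ln\Big(1+\frac N{2d}\Big)\in[N/10,N].
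\end{equation}
This proves (b).

\subsection{The length of the message: Proof of part (c)}

Let $X=\Pi_yg$, so that $X''=Y$. By Lemma~\ref{lem:jet}, $X'$ is within $d^{-40}$ of $(S,\nabla F+T\hat y)$. Using $\nabla F\perp y$ and \eqref{eq:grad}, we get
\[
\|X'-\bar X\|^2\le\|\nabla F\|^2+3\delta^2,\qquad \|X'\|^2\ge S^2+T^2-1 .
\]
The hypotheses of Lemma~\ref{lem:refund} therefore hold, and
\begin{equation}\label{eq:saving}
\ln f(X)\ge-N\ln\delta-\frac{\|\nabla F\|^2}{2\delta^2}+\frac{S^2+T^2}2-\frac d2\ln\tau+\frac{\|Y\|^2}2\Big(1-\frac1\tau\Big)-C .
\end{equation}

There are $L+N=\cO(N\ln d)$ pops, and each lowers our upper bound on $\ln s$ by at most $K$. Since $\lambda\ge N\ln^4d$, that bound stays above $2K$, and Lemma~\ref{lem:stack} applies throughout. Steps 1 and 5 together add at most $-\ln f(X)+\ln d+o(1)$ to the bound. Steps 4 and 6 add $\ln(p_1(y)/p_0(y))+o(1)$. Step 7 adds at most $C(n_0+1)\ln d\le CR$, by Lemma~\ref{lem:first}.

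Subtract \eqref{eq:saving} from \eqref{eq:ycost}. The terms containing $\delta$ cancel, and we are left with
\[
\ln s'-\lambda\le\cD+\frac{N\Lambda-\|\zeta\|^2}2+\Big(\frac d2\ln\tau+\frac{\|Y\|^2}{2\tau}-\frac\chi2\Big)+CR .
\]
The first two terms are at most $CR$, by Lemma~\ref{lem:first} and \eqref{eq:energy}. Put $I(u)=u-1-\ln u\ge0$. The term in parentheses equals
\[
\frac d2\ln\frac{\|Y\|^2}\chi+\frac d2\,I\Big(\frac{\|Y\|^2}{d\tau}\Big)-\frac d2\,I\Big(\frac\chi d\Big).
\]
We have $\|Y\|^2=d\tau+\cO(\sqrt{NR}+\sqrt{d\ln d})$, so the middle term is at most $CR$. By \eqref{eq:progress},
\[
\ln s'\le\lambda+P+CR\le\lambda+P+d^{1/3+3\kappa}.
\]
This completes the proof of Theorem~\ref{thm:stage}. \qed

\section{Proofs for Section \ref{sec:results}}

\subsection{Unbiased compression: Proof of Corollary \ref{cor:unbiased}}

We use the rotation and rescaling argument of \cite{EDEN}. Put $\omega'=\omega(1-1/d)$, and let $\cC$ be the operator of Theorem~\ref{thm:main}(i) with $\alpha=\omega'/(1+\omega')$. Let $O$ be a shared uniformly random orthogonal matrix, and let $u$ be the direction of $O^\top\cC(Ox)$. The angle $\varphi$ between $u$ and $x$ is acute, and $\tan^2\varphi\le\omega'$.

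The vector $u/\cos\varphi$ has inner product $1$ with $x$, and its law is invariant under orthogonal maps fixing $x$. So it has mean $x$ and variance at most $\omega'$.

Send the scalar $1/\cos\varphi\in[1,\sqrt{1+\omega}]$ by unbiased rounding with mesh $\sqrt{\omega/d}$. This takes $\cO(\log d)$ bits and adds at most $\omega/(4d)$ to the variance. Finally, $\frac d2\log(1+1/\omega')\le\frac d2\log(1+1/\omega)+\cO(1)$. \qed

\subsection{The Gaussian source: Proof of Corollary \ref{cor:gauss}}

By the Berry--Esseen theorem, there is a radius $r$ with $r^2=d+\sqrt{2d}\,z_p+\cO(1)$ and $\Pr(\|x\|>r)\le p-2^{-d}$. If $\|x\|\le r$, apply Theorem~\ref{thm:main}(ii) to $x/r$ with $\alpha=dD/r^2$. Otherwise encode $0$. The squared error exceeds $dD$ with probability at most $p$, and
\[
\frac d2\log\frac1\alpha=\frac d2\log\frac1D+\sqrt{\frac d2}\,z_p\log e+\cO(1),
\]
which gives the stated length. \qed

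\end{document}
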